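# Contrastive Learning under Hidden Covariate Shift: Minimax Domain Adaptation without Target Labels or Cross-Domain Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether minimizing a contrastive loss can, by itself, adapt a classifier to an unlabeled domain. The known guarantees for general data need target labels or positive pairs that join the two domains. We assume neither. The target is an unknown, arbitrary nonlinear transformation of the source, and each batch comes from a single domain. For an unconstrained backbone and a wide shared projection head, both regularized, we prove that the objective contains an implicit Maximum Mean Discrepancy penalty. Every global minimizer gives the two domains exactly the same feature distribution. The classes are then matched as well as the data allow: for every batch size, InfoNCE training followed by a probe built on the source comes arbitrarily close to the minimax target error. In particular, it solves the adaptation problem whenever any method can. We also bound the class-wise discrepancy for the NT-Xent loss, and show that the alignment is stable under inexact shifts and inexact minimization.

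## 1. Introduction

In unsupervised Domain Adaptation (DA), labels are available in a source domain and predictions are needed in a target domain. A common model is the *hidden covariate shift*, in which an unknown transformation of the inputs accounts for the whole difference between the domains. Medical images processed with two different look-up tables are an example. Without further information the problem is unsolvable, because any atomless distribution can be transformed into any other in many ways.

Contrastive Learning (CL) has more information: it sees which inputs form positive pairs. Quintana et al. (2025) proposed that minimizing a contrastive loss performs DA while keeping the classes apart. Their evidence includes a high-temperature expansion in which the Class-wise Maximum Mean Discrepancy (CMMD) is one of several terms. The expansion treats positive pairs as same-class samples from the mixture of the domains, so it presupposes that the classes have already been matched across domains.

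We study the case where nothing links the domains, and show that the matching emerges at the minimizers of the regularized objective. The argument has two steps. First, a wide regularized head can be optimal for only one distribution of its inputs, so sharing the head aligns the feature distributions. Second, a small contrastive loss forces the resulting correspondence to preserve positive pairs. The only errors left come from symmetries of the source, which no method can resolve.

### 1.1. Related work

**Domain Adaptation.** Matching marginal feature distributions does not guarantee a small target error (Ben-David et al., 2010; Johansson et al., 2019; Zhao et al., 2019). The role of symmetry as the obstruction is known. Gulrajani and Hashimoto (2022) identify linear domain maps from asymmetric distributions using third moments, and Goldwasser et al. (2023) develop a related theory of unsupervised translation. Other results use side information, such as domain-agnostic augmentations (Ruan et al., 2022) or an aligned example (Shrestha et al., 2026). We leave the transformation unrestricted and use only within-domain pairs.

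**Contrastive Learning.** The closest transfer guarantees are those of Shen et al. (2022) and HaoChen et al. (2022), for the spectral loss of HaoChen et al. (2021). They require augmentations that connect each target class to the same source class, and give nothing when there is no such connection. Our assumption is complementary: the two augmentation graphs are nearly isomorphic, and may be disconnected from each other. The protocol we analyze is due to Thota and Leontidis (2021), who compute the NT-Xent loss (Chen et al., 2020) separately in each domain. Without any discrepancy term, their average target accuracy rises from 53.1% for source-only training to 71.7%.

**Alignment through shared parameters.** Language models can align languages that share no tokens (Conneau et al., 2020). Experiments point to limited capacity (Dufter and Schütze, 2020) and to asymmetry in the data (Riemenschneider and Frank, 2026) as causes. Theoretical work has studied agreement between separately trained models (Ziyin and Chuang, 2025; Balestriero and LeCun, 2026; Mashiah et al., 2026). Agreement up to a rotation, however, does not let one reuse a classifier.

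Our first step builds on the idea of a head that is optimal in every domain (Arjovsky et al., 2019), and gives a nonlinear analogue of the balancedness between layers (Du et al., 2018). Our use of couplings comes from graphon theory (Janson, 2013).

### 1.2. Main contributions

- We prove that a shared regularized head acts as an MMD penalty, and aligns the feature distributions exactly at global minimizers (Theorem 2.4).
- Our main result is that contrastive training attains the minimax target error under arbitrary hidden covariate shift (Theorem 2.7 and Corollary 2.8).
- We bound the CMMD in terms of the excess NT-Xent loss, at every temperature and without labels (Theorem 2.9).
- We prove stability (Theorem 2.10), give explicit error bounds for two families of sources, and show that pooled negatives and linear heads both break the result (Section 3).

The results concern exact or approximate minimizers of a population objective. We do not prove that gradient descent finds them.

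## 2. Contrastive Learning and hidden covariate shift

A *domain* is a tuple $\mathcal D=(\mathcal X,\pi,p,y)$. Here $(\mathcal X,\pi)$ is a standard Borel probability space, the label $y(x)$ takes finitely many values, and a positive pair has law $p(x,\tilde x)\,\pi(dx)\,\pi(d\tilde x)$. We assume that $p$ is symmetric, that $0\le p\le M$, and that $\int p(x,\cdot)\,d\pi=1$.

The source is $\mathcal D_0$ and the target is $\mathcal D_1$. Their instance spaces are disjoint; otherwise, append the domain index to the input. For random variables, a tilde denotes an independent copy. The *distortion* of a coupling $(X_0,X_1)$ of $\pi_0$ and $\pi_1$ is

$$\operatorname{dis}(X_0,X_1)=\tfrac12\,\mathbb E\,\big|p_0(X_0,\tilde X_0)-p_1(X_1,\tilde X_1)\big| .$$

We use the same notation for couplings of a domain with itself.

**Definition 2.1 (Shift).** The target is a *$\delta$-shift* of the source if some coupling satisfies $y_0(X_0)=y_1(X_1)$ almost surely and $\operatorname{dis}(X_0,X_1)\le\delta$. A *hidden covariate shift* is a $0$-shift.

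For example, let $T$ be any measurable injection, and let the target pairs and labels be the images of the source pairs and labels under $T$. This is the case when the augmentations commute with $T$, as crops and flips do with a strictly increasing look-up table. The definition also covers domains that share a content variable and have unrelated styles, provided the content is recoverable, determines the label, and receives a fresh style in each view. The learner never observes the coupling.

### 2.1. Contrastive Learning

An *encoder* $h$ is any measurable, possibly randomized, map from $\mathcal X_0\cup\mathcal X_1$ to $\mathbb R^m$. Put $Z_d=h(X_d)$ and $Y_d=y_d(X_d)$. Let $\mu_d$ be the law of $Z_d$ and $\nu_d$ the law of $(Z_d,Y_d)$.

A *head* is a $C^1$ map $f=f_\theta:\mathbb R^m\to\mathbb R^q$ with a penalty $\Omega(\theta)\ge0$. At temperature $\tau>0$ it defines the score

$$s(z,\tilde z)=\frac1\tau\big\langle N(f^{(1)}(z)),N(f^{(2)}(\tilde z))\big\rangle,\qquad N(v)=\frac{v}{\sqrt{1+|v|^2}} .$$

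For the *NT-Xent* loss, $f^{(1)}=f^{(2)}=f$. For the *two-branch InfoNCE* loss, $q$ is even and $f=(f^{(1)},f^{(2)})$, so the anchor has its own predictor. The smooth normalization $N$ prevents the penalty from being scaled away.

**Definition 2.2 (Objective).** Fix $B\ge2$ and $\lambda>0$. Let $(X^i,Z^i)$, $0\le i\le B$, be independent copies of $(X_d,Z_d)$. Set

$$\mathcal L_d=\mathbb E\big[p_d(X^0,X^1)\,\ell\big],\qquad \ell=-\log\frac{e^{s(Z^0,Z^1)}}{\sum_{i=1}^Be^{s(Z^0,Z^i)}},$$

$$J_d=\mathcal L_d+\lambda\big(\mathbb E|Z_d|^2+\Omega(\theta)\big),\qquad J=\tfrac12(J_0+J_1),\qquad J_d^*=\inf_{h,\theta}J_d .$$

Thus $\mathcal L_d$ is the loss with one positive and $B-1$ independent negatives, all from domain $d$. A free encoder with a penalty on its output is the unconstrained features model of a backbone (Zhu et al., 2021). The objective contains no labels and no term comparing the domains. "Minimizer" always means global minimizer.

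Let $\mathcal L^*$ be the source loss obtained by replacing $e^{s(Z^0,Z^i)}$ with $p_0(X^0,X^i)$. This is the smallest possible value (van den Oord et al., 2018). The *excess loss* is

$$\mathcal E=\tfrac12(\mathcal L_0+\mathcal L_1)-\mathcal L^* .$$

**Definition 2.3 (Non-degenerate head).** Let $\mu=(\mu_0+\mu_1)/2$. A *tangent direction* is the derivative at $t=0$, in $L^2(\mu;\mathbb R^q)$, of $f_{\theta_t}$ along a curve with $\theta_0=\theta$ for which $\Omega(\theta_t)$ is differentiable at $0$. The head is *non-degenerate* if its tangent directions span a dense subspace.

In other words, the tangent kernel of the head is strictly positive definite on the features. There are three basic examples.

1. *The Sobolev head.* Here $\theta=f\in H^k(\mathbb R^m;\mathbb R^q)$ for an integer $k>m/2+1$, and $\Omega=\|f\|^2:=\|(1-\Delta)^{k/2}f\|_{L^2}^2$. This is an infinitely wide layer of fixed Fourier features with weight decay on the output weights. It is always non-degenerate, since $H^k$ contains all smooth compactly supported maps.
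2. *A fully trained two-layer head.* Here $f_\rho(z)=\int a\tanh(w\cdot z+b)\,\rho(da,dw,db)$, and $\Omega(\rho)$ is the relative entropy of $\rho$ with respect to the standard Gaussian. This is the mean-field model of weight decay with gradient noise (Mei et al., 2018). It is non-degenerate at every minimizer (Lemma G.4).
3. *Any smooth finite network with weight decay,* when the features take finitely many values and its tangent kernel matrix on these values is invertible.

### 2.2. Contrastive Learning and domain alignment

Let MMD denote the Maximum Mean Discrepancy for the Gaussian kernel of bandwidth one. The following theorem is proved in Appendix A.

**Theorem 2.4.**

*(a) Under hidden covariate shift, every minimizer of $J$ with a non-degenerate head satisfies $\mu_0=\mu_1$.*

*(b) For the Sobolev head, any two domains and any $(h,f)$,*

$$J(h,f)\ \ge\ \frac{J_0^*+J_1^*}{2}+\frac{\lambda}{C\,(1+\|f\|^2)}\,\mathrm{MMD}^2(\mu_0,\mu_1), \tag{1}$$

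*where $C$ depends only on $m$ and $k$.*

The first term in (1) is the cost of training the domains with separate heads. Sharing the head adds a cost that controls the MMD. This step uses nothing specific to contrastive losses, and it does not yet exclude that a target class lands on the wrong source class.

### 2.3. Contrastive Learning, class-separability and target error

We first describe what any method can achieve.

**Definition 2.5 (Minimax risk and ambiguity).** A *procedure* receives $\mathcal D_0$ and $(\mathcal X_1,\pi_1,p_1)$ and returns a possibly randomized classifier on $\mathcal X_1$. The *minimax risk* $R^*(\delta)$ is the infimum, over procedures, of the worst target error over all $\delta$-shifts of $\mathcal D_0$.

For a possibly randomized classifier $c$ on $\mathcal X_0$, set

$$\omega_c(\delta)=\sup\big\{\mathbb P\big(c(X)\ne y_0(X')\big):\ X,X'\sim\pi_0,\ \operatorname{dis}(X,X')\le\delta\big\}.$$

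The *ambiguity* of the source is $\omega=\omega_{y_0}$.

The ambiguity is the largest fraction of labels that an approximate symmetry of the source can change. The next lemma is proved in Appendix B.

**Lemma 2.6.** *For all $\delta\ge0$, we have $\frac12\omega(\delta)\le\inf_c\omega_c(\delta)\le R^*(\delta)$. For each $c$, $\omega_c(\delta)\to\omega_c(0)$ as $\delta\to0$.*

Given $c$, define the probe $g_c$ as follows: on input $z$, draw a source instance $X$ conditionally on its feature being $z$, and return $c(X)$. This is the population nearest-neighbor rule, and it uses only the source.

For a map $\phi$ from $\mathbb R^m$ to the unit ball of a Hilbert space, we follow Quintana et al. and put

$$\mathrm{CMMD}^2(\phi)=\sum_j\mathbb P(Y_0=j)\,\big\|\mathbb E[\phi(Z_0)\mid Y_0=j]-\mathbb E[\phi(Z_1)\mid Y_1=j]\big\|^2 .$$

We can now state the main result (proof in Appendix C).

**Theorem 2.7.** *Assume hidden covariate shift. Take any minimizer of $J$ with a non-degenerate head, and put $\eta=4(1+M/B)\sqrt{\mathcal E}$.*

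*(a) The probe $g_c$ has target error at most $\omega_c(\eta)$. The infimum of this bound over $c$ is at most $R^*(\eta)$.*

*(b) We have $\mathrm{TV}(\nu_0,\nu_1)\le\omega(\eta)$. Hence the source and target errors of every probe, linear or not, differ by at most $\omega(\eta)$. Moreover, $\mathrm{CMMD}^2(\phi)\le4\,\omega(\eta)$ for every $\phi$.*

*(c) The probe with the smallest source error has source error at most $\omega(\eta)$ and target error at most $2\,\omega(\eta)$.*

These bounds do not involve the transformation between the domains. The dimensions and the temperature enter only through $\mathcal E$, which the two-branch loss can make arbitrarily small.

**Corollary 2.8 (Minimax optimality).** *Use the two-branch loss and the Sobolev head. Fix a source, $B\ge2$, $m$, $k$ and $\varepsilon>0$. There are a classifier $c$ and positive numbers $q_0,\tau_0,\lambda_0$ such that the following holds whenever $q\ge q_0$, $\tau\le\tau_0$ and $\lambda\le\lambda_0$. For every hidden covariate shift of the source, $J$ has a minimizer, and at every minimizer*

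$$\text{target error of } g_c\ \le\ R^*(0)+\varepsilon .$$

*Moreover, $R^*(0)=\inf_c\omega_c(0)$. If $R^*(0)=0$, the thresholds can be chosen so that the source-optimal probe has target error at most $\varepsilon$ and $\mathrm{CMMD}^2(\phi)\le\varepsilon$ for every $\phi$.*

Thus no procedure has a better worst-case guarantee, even with exact knowledge of both pair distributions.

Joint training is not required. One may minimize $J_0$, freeze the head, and minimize $J_1$ over the target encoder. By Lemma G.1, the result minimizes $J$. Training at the target site therefore needs only the head and no source images.

### 2.4. The NT-Xent loss and the CMMD

With one branch and a fixed temperature, $\mathcal E$ need not tend to zero. The right comparison is then with $\mathcal L_\tau^*$, the infimum of the source NT-Xent loss over randomized embeddings into unit balls of any dimension. Put $\mathcal E_\tau=\frac12(\mathcal L_0+\mathcal L_1)-\mathcal L_\tau^*$ and $\phi=N\circ f$.

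Let $\sigma_1^2\ge\dots\ge\sigma_q^2$ be the variances of the principal components of $\phi(Z_0)$, and set $\sigma_{q+1}=0$. Let $u_i$ be the standardized components. The following theorem is proved in Appendix D.

**Theorem 2.9.** *Assume hidden covariate shift, with coupling $(X_0,X_1)$. Take a minimizer of the NT-Xent objective with a non-degenerate head. Suppose that, for some $\gamma,\kappa>0$ and all $i\le r$,*

$$\sigma_i^2-\sigma_{i+1}^2\ge\gamma,\qquad |\mathbb E u_i^3|\ge\kappa\,(\mathbb E u_i^4)^{1/2}.$$

*Then*

$$\mathrm{CMMD}^2(\phi)\ \le\ \mathbb E\|\phi(Z_0)-\phi(Z_1)\|^2\ \le\ \frac{576\,\tau^2e^{2/\tau}}{\kappa^2\gamma^2}\,\mathcal E_\tau+4\sum_{i>r}\sigma_i^2 .$$

*For the Sobolev head, $\mathcal E_\tau\to0$ at minimizers as $q\to\infty$ and $\lambda\to0$.*

The middle term compares each instance with its own unknown counterpart, so the alignment holds instance by instance. The hypotheses on the components involve only the unlabeled source embedding.

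### 2.5. Inexact shifts and inexact minimization

The next theorem applies to any encoder, however it was obtained (proof in Appendix E).

**Theorem 2.10.** *Use the Sobolev head. Let the target be a $\delta$-shift, and let $J(h,f)\le\inf J+\epsilon$. Put*

$$w=C\left(\frac{(1+\|f\|^2)(\epsilon+2\delta/\tau)}{\lambda}\right)^{\frac1{2k+2}},\qquad \eta=4\Big(1+\frac MB\Big)\sqrt{\mathcal E+\frac{2\delta}{\tau}}+\frac{CM^2B(1+\|f\|)}{\tau}\,w,$$

*where $C$ depends only on $m$ and $k$. Then some coupling of $\nu_0$ and $\nu_1$ satisfies*

$$\mathbb E\min(1,|Z_0-Z_1|)\le w,\qquad \mathbb P(Y_0\ne Y_1)\le\omega(\eta)\le2R^*(\eta).$$

Consequently, consider a probe loss with values in $[0,1]$ that is $A$-Lipschitz in the feature, with $A\ge1$. Its source and target risks differ by at most $Aw+\omega(\eta)$.

Comparison with $h=0$, $f=0$ gives $\lambda\|f\|^2\le\log B+\epsilon$, so $w\to0$ as $\epsilon,\delta\to0$. The bound is useful only when $\epsilon$ and $\delta$ are small compared with a power of $\lambda$.

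## 3. Illustrations

### 3.1. Sources with small ambiguity

Let $P$ be the integral operator with kernel $p_0$ on $L^2(\pi_0)$. The results of this section are proved in Appendix F.

**Proposition 3.1.**

*(a) Suppose that a positive pair has different labels with probability at most $\alpha$. Suppose that, for some $\gamma\in(0,1]$ and all $u\in L^2(\pi_0)$,*

$$\langle u,(I-P)u\rangle\ge\gamma\,\mathbb E\operatorname{Var}\big(u(X_0)\mid Y_0\big).$$

*Suppose also that the class probabilities are at least $b$ and differ pairwise by at least $b$. Then $\omega(\delta)\le(\alpha+\delta)/\gamma$ whenever this number is less than $b$.*

*(b) Let $u=(u_1,\dots,u_r)$ be orthonormal eigenfunctions of $P$ with $|\mathbb Eu_i^3|\ge\kappa(\mathbb Eu_i^4)^{1/2}$. Suppose that their eigenvalues are simple and at distance at least $\gamma$ from zero and from all other eigenvalues. Suppose that, outside a set of mass $\alpha$, instances with different labels satisfy $|u(x)-u(x')|\ge\beta$. Then*

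$$\omega(\delta)\le2\alpha+\frac{36M\delta}{(\kappa\gamma\beta)^2}.$$

Part (a) is the usual clustering assumption on augmentation graphs, together with class imbalance, which is typical of screening data. With Theorem 2.7(c), it bounds the target error by

$$\frac2\gamma\Big(\alpha+4(1+M/B)\sqrt{\mathcal E}\Big)$$

whenever this is less than $2b$, with no connection between the domains. Part (b) also allows balanced classes.

### 3.2. Role of the training protocol

Mixing the domains within each batch amounts to training on one pooled domain. Its measure is $(\pi_0+\pi_1)/2$, and its pair density is $2p_d$ on $\mathcal X_d^2$ and zero elsewhere. Let $\mathcal E_{\rm pool}$ be the excess loss on that domain.

**Proposition 3.2.**

*(a) For every encoder and head,*

$$\mathrm{TV}(\mu_0,\mu_1)\ge1-8(1+2M/B)\sqrt{\mathcal E_{\rm pool}} .$$

*(b) Assume hidden covariate shift, and let the heads be linear without bias. If $J$ has a minimizer, then it has one in which $(Z_1,Y_1)$ has the law of $(-Z_0,Y_0)$.*

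So a small pooled loss separates the domains when positives never cross between them. A linear head, in turn, admits minimizers that reverse the decisions of every homogeneous binary linear probe.

### 3.3. Computational cost

A polynomial-time method that succeeded whenever $R^*(0)=0$ would give a randomized polynomial-time test for graph isomorphism. The argument is that of Goldreich et al. (1991).

Take the disjoint union of two connected graphs, labeled by component. Draw pairs from the stationary random walk that stays in place with probability $2/3$. Its transition matrix is invertible, so the rows of $p_0$ are distinct, and every coupling of distortion zero is a graph automorphism. If the graphs are not isomorphic, then $R^*(0)=0$. If they are isomorphic, every method has expected error $1/2$ on a randomly renumbered copy. Running the method on such copies distinguishes the two cases.

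## 4. Conclusions

In the unconstrained features model, contrastive training performs Domain Adaptation under arbitrary hidden covariate shift. It needs no target labels, cross-domain pairs or discrepancy penalty. The shared head aligns the feature distributions, and the contrastive loss matches the classes up to the symmetries of the source. The resulting error is asymptotically minimax.

Three questions remain open. The first is to find sources for which gradient descent reaches these minimizers, since trained language models can remain unaligned (Doshi et al., 2026; Howe and Wingate, 2026). The second is to treat backbones whose cost depends on the transformation, which can destroy alignment even in linear networks (Ziyin and Chuang, 2025). The third is to allow the class proportions to change.

## A. Proof of Theorem 2.4

**Part (a).** By Lemma G.1, $\inf J=J_0^*=J_1^*$. A minimizer of $J$ therefore minimizes $J_0$ and $J_1$ separately.

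As a function of $f(Z^0),\dots,f(Z^B)$, the integrand $\ell$ has bounded first and second derivatives. Since $p_d$ is bounded,

$$\mathcal L_d(h,f+g)=\mathcal L_d(h,f)+\int\langle G_d,g\rangle\,d\mu_d+O\big(\|g\|_{L^2(\mu_d)}^2\big), \tag{2}$$

where $G_d(z)=\sum_{i=0}^B\mathbb E[p_d(X^0,X^1)\nabla_i\ell\mid Z^i=z]$ is bounded.

First vary the head along a curve with tangent direction $g$. Optimality for $J_d$ gives

$$\int\langle G_d,g\rangle\,d\mu_d=-\lambda\,\frac{d}{dt}\Omega(\theta_t)\Big|_{t=0}.$$

The right side does not depend on $d$. The vector measure $G_0\mu_0-G_1\mu_1$ has a bounded density with respect to $\mu$, and this density is orthogonal to every tangent direction. Non-degeneracy gives

$$G_0\mu_0=G_1\mu_1. \tag{3}$$

Now replace $Z_d$ by $Z_d+tv(Z_d)$, where $v$ is a continuous, compactly supported vector field. We have $f(z+tv(z))=f(z)+tDf(z)v(z)+o(t)$ uniformly in $z$. Optimality and (2) give

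$$2\lambda\int\langle z,v(z)\rangle\,d\mu_d=-\int\langle G_d,Df\,v\rangle\,d\mu_d .$$

By (3), the right side does not depend on $d$. Hence $z\,\mu_0(dz)=z\,\mu_1(dz)$, so the two measures agree away from the origin. Both have mass one, so they are equal.

**Part (b).** We may assume that $J$ is finite. Let $D$ be the supremum of $\int\psi\,d(\mu_0-\mu_1)$ over all $\psi\in C^{k+1}$ whose partial derivatives of orders $0,\dots,k+1$ are bounded by one. Fix such a $\psi$ and put

$$D_\psi=\int\psi\,d(\mu_0-\mu_1),\qquad v(z)=\int_0^1\nabla\psi(az)\,da .$$

Then $\langle z,v(z)\rangle=\psi(z)-\psi(0)$. The components of $v$ and their derivatives up to order $k$ are bounded by one.

For $|t|\le1/(2m)$, the map $\Psi_t=\mathrm{id}+tv$ is a $C^k$ diffeomorphism of $\mathbb R^m$. Put $f_t=f\circ\Psi_t^{-1}$. Replacing $(h,f)$ by $(\Psi_t\circ h,f_t)$ leaves the loss unchanged.

To compute $\|f_t\|^2$, change variables by $\Psi_t$. Each derivative $\partial_j$ becomes $\sum_i((I+tDv)^{-1})_{ij}\partial_i$, and the Jacobian is $\det(I+tDv)$. Therefore

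$$\|f_t\|^2=\sum_{|a|,|b|\le k}\int Q_{ab}\big(tV(z)\big)\,\langle\partial^af,\partial^bf\rangle\,dz .$$

Here $V(z)$ lists the derivatives of $v$ of orders $1,\dots,k$. The functions $Q_{ab}$ depend only on $m$ and $k$, and are smooth on the closed cube of half-width $1/(2m)$. Taylor's formula yields

$$\|f_t\|^2+\|f_{-t}\|^2\le(2+Ct^2)\|f\|^2 .$$

Use the parameter $t$ in the source problem and $-t$ in the target problem. Expanding the feature penalties gives

$$J_0^*+J_1^*\le2J(h,f)+\lambda\big(2tD_\psi+C_1t^2(1+\|f\|^2)\big),$$

where $C_1=C_1(m,k)$ may be taken to be at least $4m$. Since $|D_\psi|\le2$, the choice $t=-D_\psi/(C_1(1+\|f\|^2))$ is admissible. Taking the supremum over $\psi$, we obtain

$$J(h,f)\ge\frac{J_0^*+J_1^*}{2}+\frac{\lambda D^2}{2C_1(1+\|f\|^2)}. \tag{4}$$

Functions in the unit ball of the Gaussian reproducing kernel Hilbert space have uniformly bounded derivatives of each order. Hence $\mathrm{MMD}\le C(m,k)\,D$, and (1) follows. ∎

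## B. Proof of Lemma 2.6

For a coupling of distortion at most $\delta$,

$$\mathbb P(y_0(X)\ne y_0(X'))\le\mathbb P(c(X)\ne y_0(X))+\mathbb P(c(X)\ne y_0(X'))\le2\,\omega_c(\delta),$$

because the identity coupling has distortion zero. This proves the first inequality.

For the second, give a procedure the target space $\mathcal X_0\times[0,1)$, with measure $\pi_0\otimes\mathrm{Leb}$ and pair density $p_0$ on the first coordinates. Let $\hat y$ be its output. Define $c(x)=\hat y(x,U)$, with $U$ uniform.

Fix a coupling $(X,X')$ of distortion at most $\delta$. There is a measurable $\chi$ such that $(X,\chi(X,U))$ has the law of $(X,X')$. For $a\in[0,1)$, label the target by

$$y^a(x,u)=y_0\big(\chi(x,\,u+a\bmod1)\big).$$

Each of these targets is a $\delta$-shift, through the coupling $X_1=(X,U)$, $X_0=\chi(X,U+a\bmod1)$. All of them present the same input to the procedure.

If $a$ is uniform, then $U+a\bmod1$ is independent of $(X,U)$. The average error over $a$ is therefore $\mathbb P(c(X)\ne y_0(X'))$. So the worst-case error of the procedure is at least $\omega_c(\delta)$.

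For the continuity claim, embed $\mathcal X_0$ in $[0,1]$. The couplings of $\pi_0$ with itself form a weakly compact set. Both $\operatorname{dis}(X,X')$ and $\mathbb P(c(X)\ne y_0(X'))$ are continuous on this set. To see this, approximate $p_0$, the label indicators and the output probabilities of $c$ in $L^1$ by bounded continuous functions. The errors are uniform over couplings because the marginals are fixed. A weak limit point of maximizing couplings, as $\delta\to0$, thus has distortion zero and attains $\lim_{\delta\to0}\omega_c(\delta)$. ∎

## C. Proofs of Theorem 2.7 and Corollary 2.8

**Proof of Theorem 2.7.** Transport the target encoder to the source by Lemma G.1. We now have two source encoders, with losses $\mathcal L_0$ and $\mathcal L_1$. By Theorem 2.4(a), they have the same feature law $\mu$.

Draw $Z\sim\mu$. Given $Z$, draw $X$ and $X'$ independently, from the conditional laws of the input under the first and second encoders. Then

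$$(Z,y_0(X))\sim\nu_0,\qquad (Z,y_0(X'))\sim\nu_1 .$$

Lemma G.2, applied with $Z'=Z$, gives $\operatorname{dis}(X,X')\le\eta$.

(a) By conditional independence, the target error of $g_c$ equals $\mathbb P(c(X)\ne y_0(X'))$, which is at most $\omega_c(\eta)$. Lemma 2.6 gives the comparison with $R^*(\eta)$.

(b) Write $Y=y_0(X)$ and $Y'=y_0(X')$. Then $\mathbb P(Y\ne Y')\le\omega(\eta)$, which bounds the total variation. Class means are at distance at most two, so

$$\mathrm{CMMD}^2(\phi)\le2\sum_j\big\|\mathbb E\big[\phi(Z)(\mathbf 1_{Y=j}-\mathbf 1_{Y'=j})\big]\big\|\le4\,\mathbb P(Y\ne Y').$$

(c) Drawing $Y'$ given $Z$ is a randomized probe with source error at most $\omega(\eta)$. The source-optimal probe does at least as well, and (b) bounds its target error. ∎

**Proof of Corollary 2.8.**

*Existence.* By Lemma G.1, it suffices to minimize $J_0$. Embed $\mathcal X_0$ in $[0,1]$ and take a minimizing sequence. The penalties make the laws of $(X_0,Z_0)$ tight and the heads bounded in $H^k$. Along a subsequence, the laws converge weakly, and the heads converge weakly in $H^k$ and locally uniformly. The limit law has first marginal $\pi_0$, so it defines an encoder.

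The loss converges, since $\ell$ is bounded and continuous and $p_0$ can be approximated in $L^1(\pi_0\otimes\pi_0)$ by continuous functions. Both penalties are lower semicontinuous. The limit is therefore a minimizer.

*Small excess loss.* Fix $e>0$. By dominated convergence, the score $\log(p_0+a)$ has loss below $\mathcal L^*+e$ for small $a>0$. The loss is Lipschitz in the score for the $L^1(\pi_0\otimes\pi_0)$ norm. Hence there are a finite partition $A_1,\dots,A_n$ and a matrix $S$ such that the score equal to $S_{ij}$ on $A_i\times A_j$ also has loss below $\mathcal L^*+e$.

Choose distinct points $z_1,\dots,z_n\in\mathbb R^m$ and set $h=z_i$ on $A_i$. For $q\ge2n$, with $\mathbf e_i$ the standard basis vectors, prescribe

$$N(f^{(1)}(z_i))=\tfrac12\mathbf e_i,\qquad N(f^{(2)}(z_j))=2\tau\sum_iS_{ij}\mathbf e_i .$$

For $\tau\le\tau_0$, these vectors have norm at most $1/2$. Interpolation with fixed bump functions then gives a head whose norm is bounded independently of $q$ and $\tau$, and whose score is $S$. Thus $\inf J=J_0^*\le\mathcal L^*+e+C'\lambda$, with $C'$ independent of $q$, $\tau$ and the target. For small $\lambda$, every minimizer has $\mathcal E\le2e$.

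*Conclusion.* Choose $c$ with $\omega_c(0)\le\inf_{c'}\omega_{c'}(0)+\varepsilon/2$. By Lemma 2.6, we can take $e$ so small that $\omega_c(\eta)\le\omega_c(0)+\varepsilon/2$. Theorem 2.7(a) then bounds the target error by $\inf_{c'}\omega_{c'}(0)+\varepsilon\le R^*(0)+\varepsilon$.

This method is itself a procedure, so $R^*(0)=\inf_c\omega_c(0)$. If $R^*(0)=0$, then $\omega(0)=0$ by Lemma 2.6. We can then also require $4\omega(\eta)\le\varepsilon$ and apply parts (b) and (c). ∎

## D. Proof of Theorem 2.9

Put $\Phi=\phi(Z_0)$ and $\Phi'=\phi(Z_1)$. Through the coupling, both are randomized embeddings of $X_0$, with losses $\mathcal L_0$ and $\mathcal L_1$. By Theorem 2.4(a), they have the same law.

The embedding $(\Phi,\Phi')/\sqrt2$ lies in a unit ball, and its scores are the averages of the two sets of scores. Its loss is at least $\mathcal L_\tau^*$.

Let $\Delta_i$ be the difference of the two scores between copies $0$ and $i$. The second derivative of log-sum-exp in the direction $\Delta$ is the variance of $\Delta$ under the softmax weights. These weights are at least $e^{-2/\tau}/B$. Strong convexity at the midpoint therefore gives

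$$\mathcal E_\tau\ge\frac{e^{-2/\tau}}{8}\cdot\frac1{2B^2}\sum_{i\ne j}\mathbb E\big[p_0(X^0,X^1)(\Delta_i-\Delta_j)^2\big].$$

In each term, at least one of the two indices belongs to a negative, which is independent of everything else. So each expectation is at least $V=\mathbb E\operatorname{Var}(\Delta_2\mid\text{copy }0)$. It follows that $\mathcal E_\tau\ge e^{-2/\tau}V/32$.

Let $K(a,b)=\langle a-\mathbb E\Phi,\,b-\mathbb E\Phi\rangle$. The quantity $V$ is the squared $L^2$ norm of $\Delta_2$ after centering in its second argument. Centering in the first argument as well cannot increase this norm. Hence

$$\mathbb E\big(K(\Phi,\tilde\Phi)-K(\Phi',\tilde\Phi')\big)^2\le\tau^2V\le32\,\tau^2e^{2/\tau}\mathcal E_\tau .$$

The kernel $K$ has eigenfunctions $u_i$ with eigenvalues $\sigma_i^2\le1$. Moreover,

$$\mathbb E\|\Phi-\Phi'\|^2=\sum_{i:\,\sigma_i>0}\sigma_i^2\,\mathbb E\big(u_i(\Phi)-u_i(\Phi')\big)^2 .$$

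Lemma G.3 bounds the sum of the first $r$ terms by $576\,\tau^2e^{2/\tau}\mathcal E_\tau/(\kappa\gamma)^2$. Each remaining term is at most $4\sigma_i^2$. The bound on the CMMD follows from Jensen's inequality, since $Y_0=Y_1$ under the coupling.

For the last claim, take an embedding with loss close to $\mathcal L_\tau^*$. Approximate it uniformly by one that takes finitely many values in the open unit ball. Realize this embedding by interpolation, as in Appendix C, and let $\lambda\to0$. ∎

## E. Proof of Theorem 2.10

Lemma G.1 gives $J(h,f)-\frac12(J_0^*+J_1^*)\le\epsilon+2\delta/\tau$. By (4),

$$D^2\le2C_1(1+\|f\|^2)(\epsilon+2\delta/\tau)/\lambda .$$

Let $W$ be the optimal transport cost between $\mu_0$ and $\mu_1$ for the metric $\bar d(z,z')=\min(1,|z-z'|)$. By Kantorovich–Rubinstein duality, $W$ is the supremum of $\int\psi\,d(\mu_0-\mu_1)$ over 1-Lipschitz functions with values in $[0,1]$.

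Mollifying such a function at scale $a\le1$ changes it by at most $a$, and bounds its derivatives up to order $k+1$ by $Ca^{-k}$. Hence $W\le2a+Ca^{-k}D$. Taking $a=(D/2)^{1/(k+1)}$, or $a\to0$ if $D=0$, gives $W\le w$.

Transport the target encoder to the source. The two source encoders have average excess loss at most $\mathcal E+2\delta/\tau$. Draw $(Z,Z')$ from an optimal coupling of their feature laws. Then draw $X$ given $Z$ under the first encoder, and $X'$ given $Z'$ under the second.

The map $N$ is 1-Lipschitz and bounded by one, and $\operatorname{Lip}(f)\le C\|f\|$ by the Sobolev embedding. Therefore

$$|s(Z^0,Z^i)-s(Z'^0,Z'^i)|\le\frac{C(1+\|f\|)}{\tau}\big(\bar d(Z^0,Z'^0)+\bar d(Z^i,Z'^i)\big).$$

The expected maximum over $i$ is at most $C(1+\|f\|)(B+1)w/\tau$. Lemma G.2 now gives $\operatorname{dis}(X,X')\le\eta$. The pairs $(Z,y_0(X))$ and $(Z',y_0(X'))$ form the required coupling, and Lemma 2.6 gives the last inequality. ∎

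## F. Proofs of Propositions 3.1 and 3.2

**Proposition 3.1(a).** Let $\operatorname{dis}(X,X')\le\delta$. Put $Y=y_0(X)$, $Y'=y_0(X')$ and $v_j(x)=\mathbb P(Y'=j\mid X=x)$. Then

$$1-\sum_j\langle v_j,Pv_j\rangle=\mathbb E\big[p_0(X,\tilde X)\mathbf 1_{Y'\ne\tilde Y'}\big]\le\alpha+\delta .$$

By the hypothesis on $P$, the left side is at least

$$1-\sum_j\|v_j\|^2+\gamma\sum_j\Big(\|v_j\|^2-\mathbb E\big[\mathbb P(Y'=j\mid Y)^2\big]\Big).$$

Since $\sum_j\|v_j\|^2\le1$ and $\gamma\le1$, this is at least $\gamma\big(1-\mathbb E\max_j\mathbb P(Y'=j\mid Y)\big)$. So some map $t$ on labels satisfies

$$\mathbb P(Y'\ne t(Y))\le(\alpha+\delta)/\gamma<b .$$

Every class has mass at least $b$, so $t$ is onto and is a permutation. The masses of classes $j$ and $t(j)$ then differ by less than $b$. Hence $t$ is the identity. ∎

**Proposition 3.1(b).** If $\operatorname{dis}(X,X')\le\delta$, then $\mathbb E(p_0(X,\tilde X)-p_0(X',\tilde X'))^2\le2M\delta$. Lemma G.3 gives $\mathbb E|u(X)-u(X')|^2\le36M\delta/(\kappa\gamma)^2$. The labels can differ only if $X$ or $X'$ lies in the exceptional set, or if $|u(X)-u(X')|\ge\beta$. Markov's inequality completes the proof. ∎

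**Proposition 3.2(a).** In the pooled domain, draw a feature $Z$ and two conditionally independent inputs $X,X'$ given $Z$. Lemma G.2, with density bound $2M$, gives $\operatorname{dis}(X,X')\le4(1+2M/B)\sqrt{\mathcal E_{\rm pool}}$.

Let $I'$ be the domain index of $X'$, and put $a(Z)=\mathbb P(I'=1\mid Z)$. The pooled density $p(X',\tilde X')$ vanishes when $I'\ne\tilde I'$. Hence

$$\operatorname{dis}(X,X')\ge\mathbb E\big[p(X,\tilde X)\mathbf 1_{I'\ne\tilde I'}\big]\ge\mathbb E\min\big(a(Z),1-a(Z)\big)=\tfrac12\big(1-\mathrm{TV}(\mu_0,\mu_1)\big).$$

The second inequality follows by conditioning on $X$, $Z$ and the independent copy. ∎

**Proposition 3.2(b).** Transport the source encoder of a minimizer to the target. By Lemma G.1, the result is again a minimizer. Now negate the target features. Since $N\circ f$ is odd, this changes neither the scores nor the penalties. ∎

## G. Useful lemmas

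**Lemma G.1 (Transport).** *Under a $\delta$-shift, each encoder on one domain has a counterpart on the other with the same joint law of feature and label. For every head, their losses differ by at most $4\delta/\tau$. Consequently,*

$$\tfrac12(J_0^*+J_1^*)\le\inf J\le\min(J_0^*,J_1^*)+2\delta/\tau .$$

*Proof.* Given $X_0$, draw $X_1$ from the coupling and encode it. The other direction is symmetric. The two losses are expectations of the same variable $\ell$, weighted by $p_0$ and by $p_1$. Both weights have mean one, their $L^1$ distance is at most $2\delta$, and $\ell$ ranges over an interval of length at most $4/\tau$. This bounds the difference of the losses.

The lower bound on $\inf J$ is immediate. For the upper bound, transport a near-minimizer from the domain with the smaller $J_d^*$. ∎

**Lemma G.2 (Small loss forces small distortion).** *Let $(X,Z,X',Z')$ be a random vector in which $X$ and $X'$ both have the law $\pi$ of a domain with $p\le M$. Let $\mathcal L$ and $\mathcal L'$ be the losses of the encoders $X\mapsto Z$ and $X'\mapsto Z'$ for the same score $s$. Let $\mathcal L^*$ be the smallest possible loss on that domain, and put $e=\frac12(\mathcal L+\mathcal L')-\mathcal L^*$. Then*

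$$\operatorname{dis}(X,X')\le4\Big(1+\frac MB\Big)\sqrt e+2M^2\,\mathbb E\max_{1\le i\le B}\big|s(Z^0,Z^i)-s(Z'^0,Z'^i)\big|,$$

*where superscripts denote independent copies of the vector.*

*Proof.* For $1\le i\le B$, put

$$p_i=p(X^0,X^i),\qquad \bar p=\frac1B\sum_ip_i,\qquad r_i=\frac{p_i}{B\bar p},$$

with $r$ uniform if $\bar p=0$. Let $\rho$ be the softmax of the scores $s(Z^0,Z^i)$. Define the primed quantities in the same way. By exchangeability and Pinsker's inequality,

$$\mathcal L-\mathcal L^*=\mathbb E\big[\bar p\,\mathrm{KL}(r\|\rho)\big]\ge\tfrac12\,\mathbb E\big[\bar p\,\|r-\rho\|_1^2\big]. \tag{5}$$

For $j\ge2$, both $p_j$ and $p_j'$ have mean one given copies $0$ and $1$. So the conditional mean of $p_1p_j'-p_1'p_j$ is $p_1-p_1'$. For $j=1$, this expression is zero. Summing over $j$ gives

$$(B-1)(p_1-p_1')=B^2\,\mathbb E\big[\bar p\,\bar p'(r_1-r_1')\mid\text{copies }0,1\big].$$

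Take absolute values, and use exchangeability and $B/(B-1)\le2$:

$$\operatorname{dis}(X,X')\le\mathbb E\big[\bar p\,\bar p'\,\|r-r'\|_1\big]. \tag{6}$$

Given copy $0$, the $p_i$ are independent, have mean one and are at most $M$. With Hölder's inequality, this gives

$$\mathbb E[\bar p\,\bar p'^2]\le\mathbb E\bar p^3\le1+\frac{3M}B+\frac{M^2}{B^2}\le\frac54\Big(1+\frac MB\Big)^2 .$$

By Cauchy–Schwarz and (5),

$$\mathbb E\big[\bar p\,\bar p'\|r-\rho\|_1\big]\le\Big(1+\frac MB\Big)\sqrt{\tfrac52(\mathcal L-\mathcal L^*)} .$$

The same holds for $r'-\rho'$, with $\mathcal L'$ in place of $\mathcal L$. The two bounds sum to at most $\sqrt{10}\,(1+M/B)\sqrt e$.

Finally, $\bar p\,\bar p'\le M^2$, and the softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$. Insert $\|r-r'\|_1\le\|r-\rho\|_1+\|\rho-\rho'\|_1+\|\rho'-r'\|_1$ into (6). ∎

**Lemma G.3 (Skewed eigenfunctions).** *Let $K$ be a bounded symmetric kernel on a probability space. Let $u_1,\dots,u_r$ be orthonormal eigenfunctions with $|\mathbb Eu_i^3|\ge\kappa(\mathbb Eu_i^4)^{1/2}$, where $\kappa>0$. Suppose that their eigenvalues are simple and at distance at least $\gamma>0$ from zero and from all other eigenvalues. Then every coupling $(X,X')$ of the space with itself satisfies*

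$$\sum_{i\le r}\mathbb E\big(u_i(X)-u_i(X')\big)^2\le\frac{18}{\kappa^2\gamma^2}\,\mathbb E\big(K(X,\tilde X)-K(X',\tilde X')\big)^2 .$$

*Proof.* On $L^2$ of the coupling, let $A$ and $A'$ be the operators with kernels $K(X,\tilde X)$ and $K(X',\tilde X')$. Both have the same nonzero eigenvalues as $K$, with the same multiplicities.

Fix $i$, with eigenvalue $\zeta$, and put $u=u_i(X)$ and $u'=u_i(X')$. Write $u'=au+v$ with $v\perp u$. As in Davis and Kahan (1970),

$$\gamma\|v\|\le\|(A-\zeta)u'\|=\|(A-A')u'\|,\qquad \min_\pm\|u\pm u'\|^2=2-2|a|\le2\|v\|^2 .$$

The third moment fixes the sign. Since $u$ and $u'$ have the same law,

$$2\kappa(\mathbb Eu^4)^{1/2}\le\big|\mathbb E\big[(u+u')(u^2-uu'+u'^2)\big]\big|\le3\,\|u+u'\|\,(\mathbb Eu^4)^{1/2}.$$

Hence $\|u-u'\|\le2\le(3/\kappa)\|u+u'\|$. Also $\kappa\le1$ by Cauchy–Schwarz, so $\|u-u'\|\le(3/\kappa)\min_\pm\|u\pm u'\|$. We obtain

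$$\|u-u'\|^2\le\frac{18}{\kappa^2\gamma^2}\|(A-A')u'\|^2 .$$

Sum over $i$. The functions $u_i(X')$ are orthonormal, so the sum of the squared norms on the right is at most the squared Hilbert–Schmidt norm of $A-A'$. ∎

**Lemma G.4 (Two-layer head).** *The two-layer head of Section 2.1 is non-degenerate at every minimizer of $J$.*

*Proof.* Finite relative entropy gives $\rho$ a density and finite second moments, so $f_\rho$ is bounded and $C^1$. The density is positive almost everywhere. Otherwise, moving mass $t$ to the set where it vanishes would change the loss by $O(t)$ and the penalty by $t\log t+O(t)$, which would decrease $J$.

For bounded $\xi$ with $\int\xi\,d\rho=0$, the curve $(1+t\xi)\rho$ gives the tangent direction $z\mapsto\int a\tanh(w\cdot z+b)\,\xi\,d\rho$. Suppose that $G\in L^2(\mu;\mathbb R^q)$ is orthogonal to all these directions. Then

$$(a,w,b)\mapsto\Big\langle a,\int\tanh(w\cdot z+b)\,G(z)\,\mu(dz)\Big\rangle$$

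is constant $\rho$-almost everywhere. It is continuous and vanishes at $a=0$, so it vanishes identically.

Hornik (1991, Theorem 1) shows that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^m$. Hence $G=0$. ∎
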